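# The Privacy–Utility Frontier of $k$-Anonymous Training Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper asks how much utility is lost when $n$ training records are generalized and deleted until they are $k$-anonymous, and the quality of the trained model must be justified from what is retained. We show that the answer depends on analyticity. For norm-bounded neural networks of fixed depth, the optimal degradation is bounded by a power of $k/n$, for all distributions and any number of attributes, if and only if the activation function is real-analytic. Thus tanh and GELU networks admit a power law, whereas a single ReLU unit loses $\Omega(1/\log^2(n/k))$. The optimal exponent is $\Theta(1/W)$ for logistic regression and tree ensembles of $\ell_1$ norm $W$. For tanh networks with $L$ hidden layers it is $W^{-(L+1)}$, up to logarithmic factors. The power law needs retention classes that overlap. Disjoint classes, as used by TRIM, Mondrian and PAT, lose $\Omega(1/\log(n/k))$ even for logistic regression. All bounds hold for every $k\ge2$.

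## 1 INTRODUCTION

Training sets often describe individuals in more detail than a model needs. Data minimization removes this detail by generalizing attributes (vertical minimization) and deleting records (horizontal minimization). Guo, Liu, Fan and Jin [1] combine the two in their system TRIM. It seeks the most anonymous dataset within a utility tolerance, and logs its decisions for an auditor.

Their guarantee compares TRIM with the best dataset in its search space. It leaves open how good that dataset is. The usual expectation is pessimistic, since $k$-anonymity destroys most of the content of a high-dimensional table [2]. The distribution-free utility bounds that we know of decay only logarithmically in $n/k$ [3, 4].

**Example 1:** Consider $d$ independent fair binary attributes. Showing the same $j$ attributes of every record creates $2^j$ classes. Hence only about $\log_2(n/k)$ attributes can be shown.

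Suppose instead that each record shows one randomly chosen pair of attributes. There are fewer than $2d^2$ classes, and they overlap, since a record could have joined many of them. Their label frequencies determine the squared loss of every linear model on all $d$ attributes. □

The losses of deep networks and boosted trees are not quadratic. For which models can an anonymous table still justify nearly full utility?

**Contributions & Organization.** Write $m=n/k$.

*(1) A dichotomy* (Section 3). We define the optimal auditable privacy–utility frontier. It is polynomial in $1/m$ exactly for analytic activations. We determine the order of its exponent for ensembles and, up to logarithmic factors, for tanh networks.

*(2) Overlapping retention classes* (Section 4). We approximate the loss of a deep analytic network within $\epsilon$ by a combination of class indicators of total weight $\mathrm{poly}(1/\epsilon)$. This yields a minimized dataset whose anonymity does not depend on the dimension or the network width.

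*(3) Lower bounds* (Section 5). We show that disjoint classes cannot achieve a power law, and that no rule achieves one for all networks with a non-analytic activation. These bounds hold against all learners.

Section 2 reviews earlier work. Full proofs are in the appendices.

**Scope.** The results are information-theoretic and asymptotic. We do not claim that our learner is efficient. The lower bounds concern the rules of Section 3.1, which are fixed before the records are drawn and do not select records by attributes that they hide.

## 2 BACKGROUND AND RELATED WORK

**Key concepts.** We first fix the data, the models and our tools.

*Datasets.* A record is a pair $(x,y)$, where $x$ lists the quasi-identifiers and $y\in\{\pm1\}$ is the label. Each attribute has a finite domain and a family of generalized values, such as intervals or taxonomy nodes. The family contains the singletons and the whole domain $*$, and is closed under nonempty intersection. A *pattern* $B$ is a product of generalized values. Its *width* is the number of entries other than $*$. The dataset $\mathcal D$ consists of $n$ independent records from a distribution $P$.

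*Models.* Fix a continuous activation $a:\mathbb R\to\mathbb R$, a depth $L\ge0$ and a norm $W\ge2$.

- A unit of layer $0$, or *input*, is the indicator of a pattern.
- A *pre-activation* is a sum $w_0+\sum_iw_ih_i$ over units of one layer, with $|w_0|\le W$ and $\sum_{i\ge1}|w_i|\le W$.
- Applying $a$ to a pre-activation gives a unit of the next layer.

The class $\mathcal M=\mathcal M(a,L,W)$ consists of all pre-activations over layers $0,\dots,L$. There is no limit on the number of units. The case $L=0$ covers logistic regression and tree ensembles, since the leaves of a decision tree are patterns.

We use the log loss $\ell(v,y)=\ln(1+e^{-yv})$ and write $\sigma(v)=1/(1+e^{-v})$. For any real-valued predictor $h$, let
$$\mathsf{loss}_P(h)=\mathbb E_P\,\ell(h(x),y),\qquad \mathsf{opt}(P)=\inf_{F\in\mathcal M}\mathsf{loss}_P(F).$$

*Polynomial approximation.* Let $T_j$ be the Chebyshev polynomials. Let $\mathcal E_\kappa$ be the open ellipse with foci $\pm1$ and semi-axes $\cosh\kappa,\sinh\kappa$. We use three classical facts about uniform approximation on $[-1,1]$ [5, 6].

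- **(F1)** If $g$ is holomorphic with $|g|\le M$ on $\mathcal E_\kappa$, then $g=\sum_jc_jT_j$ there, with $|c_j|\le2Me^{-\kappa j}$.
- **(F2)** If the best degree-$r$ error for $g$ is $O(e^{-\kappa r})$, then $g$ extends holomorphically to $\mathcal E_\kappa$.
- **(F3)** The best degree-$r$ error is $\Theta(1/r)$ for $|t|$, and $O(1/r^2)$ for every $C^2$ function.

**Related work.** Earlier results fall into three groups.

*(1) Anonymization and minimization.* Full-domain generalization [7], Mondrian [8], PAT [9] and TRIM [1] use disjoint patterns. Kifer and Gehrke [10] proposed publishing several anonymized marginals, an early form of overlap. Theory has mostly measured suppressed cells [11] or covariance loss [3, 4], and Lange et al. [12] study how to prepare generalized tables for training. In contrast, we bound the loss of the trained model from both sides.

*(2) Learning from partial views.* Ben-David and Dichterman [13] limit the number of attributes seen per record. Bullins et al. [14] prove precision limits for nonsmooth losses in that setting. Series expansions of the loss have been used for noisy data [15] and local privacy [16], and moment matching gives lower bounds for non-interactive learning [17]. Nacu and Peres [18] prove a related dichotomy: fast simulation of one coin from another characterizes analytic functions. Anonymity imposes a different constraint. Patterns may be arbitrarily wide, but only $n/k$ of them can appear.

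*(3) Polynomial approximation of networks.* Approximations of norm $\mathrm{poly}(1/\epsilon)$ are known for one sigmoid unit [19], and bounded norms for networks with suitable entire activations [20]. Composing approximations layer by layer, as in [21], multiplies their degrees and gives quasi-polynomial norms. We obtain polynomial norms for every analytic activation and fixed depth. Our argument is inspired by the graded error expansion in Sherstov's robust polynomials [22].

## 3 AUDITABLE TRAINING ON ANONYMOUS DATA

### 3.1 Rules, Privacy and Utility

**Rules.** A *rule* gives each pattern a rate $\pi(B)\ge0$, with $\sum_{B\ni x}\pi(B)\le1$ for every $x$. Its patterns are those of positive rate. It produces a multiset $\mathcal D_M$ in two steps.

- *Generalization.* Each record $(x,y)$ independently becomes $(B,y)$ with probability $\pi(B)$, for $B\ni x$. With the remaining probability it is dropped.
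- *Eviction.* The records assigned to $B$ form a *retention class*. Classes with fewer than $k$ records are deleted.

A rule is *disjoint* if its patterns are pairwise disjoint. Choosing one level per attribute and a set of classes, as in TRIM, gives a disjoint rule.

**Privacy.** All records matching $B$ are equally likely to be published as $B$, which is the condition known as coarsening at random [23]. The output is always $k$-anonymous. An adversary who knows a target's quasi-identifiers gives equal posterior weight to the rows of a class. Hence the risk score of [1] satisfies $\mathsf{leak}(\mathcal D_M)\le-\log k$, whether or not the rule is disjoint.

**Utility.** A *learner* sees $\pi,n,k$ and $\mathcal D_M$. It returns a predictor $h$ and a bound $b$. It is *sound* for the rule if, for every distribution $Q$ of the records,
$$\Pr[\mathsf{loss}_Q(h)\le b]\ge0.9.$$
Soundness expresses auditability: the claimed utility must follow from the retained data. Without such a condition, a minimizer that knows $P$ could simply encode a finished model in its choice of rates.

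### 3.2 Problem Formulation and Main Result

**Problem statement.** The *frontier* $\Phi(n,k)$ of $\mathcal M$ is the infimum of all $\epsilon$ with the following property. For every schema and every $P$, some rule and some sound learner satisfy
$$\Pr[b\le\mathsf{opt}(P)+\epsilon]\ge0.9.$$
Throughout, $k\ge2$ and $m=n/k\ge2$. The *exponent* of $\mathcal M$ is
$$\alpha(a,L,W)=\sup\{c\ge0:\Phi(n,k)=O(m^{-c})\}.$$
In bounds on $\Phi$, hidden constants depend only on $a,L,W$.

**Theorem 1:** *Let $a$ be continuous.*

*(a) $\alpha(a,L,W)>0$ for all $L$ and $W$ if and only if $a$ is real-analytic on $\mathbb R$.*

*(b) For $L=0$, $\alpha=\Theta(1/W)$. For $a=\tanh$ and each $L$, there is $c_L>0$ such that*
$$\frac{c_L}{W^{L+1}\log^LW}\le\alpha\le\frac{176}{W^{L+1}}.$$

*(c) For the ReLU activation and $L\ge1$, $\Phi=\Omega(1/\log^2m)$.*

*(d) If only disjoint rules are allowed, then $\Phi=\Omega(1/\log m)$ for all $a,L,W$.*

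**Proof sketch:** Theorem 3 gives the power laws, and Theorem 5 gives (d). Theorem 6 turns a bound on $\Phi$ into a rate of polynomial approximation. Then (F2) forces analyticity and limits the exponent, and (F3) gives (c). See Appendix A. □

For analytic models, tolerance $\epsilon$ thus needs only $k\cdot\mathrm{poly}(1/\epsilon)$ records with overlapping classes. Disjoint classes need $k\cdot2^{\Omega(1/\epsilon)}$ in the worst case.

## 4 OVERLAPPING RETENTION CLASSES

This section constructs the rule and the learner.

**Expanding the loss.** A network with $s$ inputs is a function of their values $u\in\{0,1\}^s$. A monomial $u_S=\prod_{i\in S}u_i$ indicates an intersection of patterns, so a retention class can measure its frequency. For a multilinear polynomial define
$$\Big\|\sum_Sc_Su_S\Big\|=\sum_S2^{|S|}|c_S|.$$

**Proposition 2:** *Let $a$ be real-analytic, or let $L=0$. There are $C,K\ge2$, depending only on $a,L,W$, with the following property. For every $F\in\mathcal M$, label $y$ and $\epsilon\in(0,1/2]$, some real multilinear polynomial $g$ satisfies*
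$$\max_u|g(u)-\ell(F(u),y)|\le\epsilon,\qquad\|g\|\le C\epsilon^{-\log_2K}.$$
*Moreover, $\log K=O(W)$ if $L=0$, and $\log K=O_L(W^{L+1}\log^LW)$ if $a=\tanh$.*

**Proof sketch:** Split the Chebyshev series of every nonlinearity into blocks, and multiply block $i$ by $z^i$. One variable $z$ is shared by the whole network. The deformed network has bounded values for $|z|<2$ and bounded norm for $|z|\le1/K$. We truncate its Taylor series in $z$ once, so the precision is paid for once rather than in every layer. See Appendix B. □

**The robust learner.** We use the minimax principle of [24]. Suppose that the rule has $J$ patterns, and let $n_{B,y}$ be the number of copies of $(B,y)$ in $\mathcal D_M$. Call a distribution $Q$ *plausible* if
$$\sum_{B,y}\Big|\pi(B)Q(B,y)-\frac{n_{B,y}}n\Big|\le\tau:=10\sqrt{2J/n}+J/m.\tag{1}$$
The learner returns a model $h\in\mathcal M$ that minimizes, within $1/n$, the worst loss over plausible distributions. It reports that worst loss as $b$, or $b=\infty$ if no distribution is plausible.

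**Theorem 3:** *Under the hypothesis of Proposition 2, the robust learner is sound and achieves the following.*

*(a) $\Phi=O(m^{-c})$, where $c=1/(4\log_2K+2L+6)$.*

*(b) Fix $s\ge1$ input patterns and $\epsilon\in(0,1/2]$. There is one rule, independent of $P$, that works whenever $m\ge(s+1)^{C'\log(1/\epsilon)}$, where $C'=C'(a,L,W)$. For every $P$, with probability at least $0.9$, $b$ exceeds the best loss of a model in $\mathcal M$ on these inputs by at most $\epsilon$.*

**Proof sketch:** For (a), sparsify a near-optimal model to $\mathrm{poly}(1/\epsilon)$ inputs, expand its loss, and sample $\mathrm{poly}(1/\epsilon)$ monomials as patterns. All plausible distributions then nearly agree on that loss. For (b), use all monomials of degree $O(\log(1/\epsilon))$. See Appendix C. □

In (a), the minimizer consults a reference model, as TRIM does, but the learner is not given that model. In (b), no model is trained on raw records at any stage.

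## 5 LIMITS OF MINIMIZATION

Both lower bounds use the fact that eviction hides rare patterns.

**Proposition 4:** *Let $r\ge7\ln m+15$ be an integer. Suppose that each pattern $B$ of a rule satisfies one of the following:*

*(i) $Q(B,y)=Q'(B,y)$ for both labels;*

*(ii) $Q(B),Q'(B)\le(3/4)^r$.*

*Then the laws of $\mathcal D_M$ under $Q$ and $Q'$ are within total variation distance $0.2$.*

**Proof sketch:** Classes of type (i) have the same joint law, and it is unlikely that any other class reaches size $k$. See Appendix D. □

**Disjoint rules.** A disjoint rule gives no evidence about how labels vary inside a class.

**Theorem 5:** *For disjoint rules, $\Phi=\Omega(1/\log m)$, even when the benchmark is logistic regression on binary attributes with $W=2$.*

**Proof sketch:** Let the label depend on a hidden bias shared by all attributes. A retained class shows $O(\log m)$ bits, which leaves variance $\Omega(1/\log m)$ in the bias. See Appendix E. □

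**Arbitrary rules.** Let $\bar x$ be the mean of $d$ binary attributes. Call a continuous $f:[0,1]\to\mathbb R$ a *profile* of $\mathcal M$ if $x\mapsto f(\bar x)+t$ belongs to $\mathcal M$ for all $d$ and all $|t|\le1$. Let $E_r$ be the best uniform error of a degree-$r$ polynomial for $\sigma\circ f$ on $I=[1/4,3/4]$. Let $\beta=\min\{1/2,\ \min_I(1-\sigma\circ f)\}$.

**Theorem 6:** *Let $f$ be a profile, and let $r\ge7\ln m+15$ be an integer with $E_r>0$.*

*(a) $\Phi(n,k)\ge\beta^2E_r^2$.*

*(b) For all sufficiently large $d$ there are two distributions with the following property. For any fixed rule and learner, sound or not, one of them has $\mathsf{loss}(h)\ge\mathsf{opt}+\beta^2E_r^2$ with probability at least $0.4$.*

*If $f$ is $1$-Lipschitz, then $d\ge(\beta E_r)^{-4}$ suffices.*

**Proof sketch:** Perturb a correctly specified distribution by a signed measure whose first $r$ moments vanish. Narrow patterns do not change, but the best intercept does. See Appendix F. □

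Part (b) shows that ReLU and tanh remain separated without the audit. Take $d=\Theta(\epsilon^{-2})$ binary attributes as inputs, and a rule fixed in advance. Training a ReLU unit to tolerance $\epsilon$ needs $m\ge2^{\Omega(1/\sqrt\epsilon)}$. By Theorem 3(b), $m=2^{O(\log^2(1/\epsilon))}$ suffices for tanh networks.

## 6 CONCLUSION

This work establishes (1) that analyticity decides whether the auditable cost of $k$-anonymity obeys a power law; (2) nearly tight exponents for ensembles and tanh networks; and (3) an exponential gap between overlapping and disjoint retention classes.

Open problems include (a) an efficient learner that attains the power law, and (b) the exact exponent for logistic regression.

## A PROOF OF THEOREM 1

**Proof:** Proposition 2 and Theorem 3(a) give sufficiency in (a) and the lower bounds on $\alpha$ in (b). Theorem 5 gives (d). The rest takes four steps.

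*(1) From a power law to an ellipse.* Suppose that $\Phi=O(m^{-c})$ with $c>0$, and let $f$ be a profile. For large $r$, apply Theorem 6(a) with $m=\lfloor e^{(r-15)/7}\rfloor$. This gives $E_r=O(e^{-cr/14})$. By (F2), $\sigma\circ f$ extends holomorphically to an open ellipse around $I$, with center $1/2$ and vertical semi-axis $\frac14\sinh(c/14)\ge c/56$.

*(2) Necessity in (a).* Fix $v\in\mathbb R$. The function $f(p)=a(v+p-1/2)$ is a profile for $L=1$ and $W=|v|+2$. By Step (1), $\sigma\circ f$ is analytic at $1/2$. Since $\sigma^{-1}$ is analytic, $a$ is analytic at $v$.

*(3) The upper bound on $\alpha$.* In this step $\pi$ is the usual constant. Let
$$f_0(p)=W(p-1/2),\qquad f_{l+1}=W\tanh f_l.$$
Then $f_L$ is a profile, also when $L=0$. On the line $p=1/2+it$ we have $f_l=i\phi_l(t)$, where $\phi_0=Wt$ and $\phi_{l+1}=W\tan\phi_l$.

As $t$ increases from $0$, $\phi_L$ increases continuously to $+\infty$ on its maximal interval of definition, and $\phi_L\ge W^{L+1}t$ there. Thus $\phi_L$ first equals $\pi$ at some $t_0\le\pi/W^{L+1}$.

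The function $\sigma\circ f_L$ continues holomorphically along $0\le t<t_0$. It is unbounded as $t\to t_0$, because $\sigma$ has a pole at $i\pi$. Hence the ellipse of Step (1) does not contain $1/2+it_0$. It follows that $c\le56t_0\le176/W^{L+1}$.

*(4) Part (c).* Use the profile $f=\max(0,t)$, where $t=p-1/2$. Since $\sigma'(0)=1/4$ and $\sigma''(0)=0$, the function $\sigma\circ f-|t|/8$ is $C^2$. By (F3), $E_r=\Omega(1/r)$. Apply Theorem 6(a) with $r=\lceil7\ln m\rceil+15$. □

## B PROOF OF PROPOSITION 2

**Proof:** We treat networks with exactly $L$ hidden layers. The same constants work for shallower ones. When $L=0$, the conditions on $a$ are void.

*(1) Setup.* Choose $R\ge2W$ so that all pre-activations of all networks in $\mathcal M$ lie in $[-R/2,R/2]$ for every Boolean input vector $u$. Choose $\rho\in(0,1]$ and $M\ge1$ so that $a$ is holomorphic and bounded by $M$ within distance $\rho$ of $[-R,R]$. The loss $\ell(\cdot,y)$ is also holomorphic there, and is bounded by $M'=R+3$.

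Put $\kappa=\rho/(2R)$. The ellipse $\mathcal E_\kappa$ lies within $\sinh\kappa\le2\kappa$ of $[-1,1]$. By (F1),
$$a(v)=\sum_jc_jT_j(v/R),\qquad|c_j|\le2Me^{-\kappa j}.$$
For an integer $D\ge4/\kappa$, define
$$a_z(v)=\sum_jz^{\lfloor j/D\rfloor}c_jT_j(v/R).$$
Define $\ell_z$ from $\ell(\cdot,y)$ in the same way, with block length $D'=\lceil4/\kappa\rceil$.

Replace every activation in $F$ by $a_z$ and apply $\ell_z$ to the output. Call the result $G(z,u)$. Then $G(1,u)=\ell(F(u),y)$.

*(2) Bounded values for $|z|<2$.* Let $U$ be the set of complex numbers within $\rho/8$ of $[-R/2,R/2]$. For $v\in U$, the point $v/R$ is within $\kappa/4$ of $[-1/2,1/2]$. On the disc of radius $3/4$ we have $|\arccos'|\le2$. Hence $|\operatorname{Im}\arccos(v/R)|\le\kappa/2$, and so $|T_j(v/R)|\le e^{\kappa j/2}$.

Since $2^{j/D}\le e^{\kappa j/4}$, the series for $a_z(v)$ converges uniformly for $|z|\le2$ and $v\in U$. Moreover,
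$$|a_z(v)-a(v)|\le\sum_{j\ge D}4Me^{-\kappa j/4}\le\frac{32M}\kappa e^{-\kappa D/4}.\tag{2}$$
Set
$$\Gamma=\frac{2MW}\rho,\qquad\delta=\frac\rho{8W\Gamma^L},\qquad D=\Big\lceil\frac4\kappa\ln\frac{32M}{\kappa\delta}\Big\rceil,$$
so that (2) is at most $\delta$. Cauchy's estimate gives $|a'|\le2M/\rho$ on the convex set $U$.

Let $e_l$ be the largest change in the value of a unit of layer $l$. We have $e_0=0$. As long as pre-activations stay in $U$, we have $e_l\le\delta+\Gamma e_{l-1}$, and thus $e_l\le\delta\Gamma^l$. The next pre-activations move by at most $We_l\le\rho/8$, so by induction they do stay in $U$.

Apply (2) to the loss, with $M'$ and $D'$. It follows that $G(\cdot,u)$ is holomorphic for $|z|<2$ and bounded by $C_0=M'(1+32/\kappa)$. Its Taylor coefficients $G_j(u)$ are real and satisfy
$$|G_j(u)|\le C_02^{-j}.\tag{3}$$

*(3) Bounded norm for small $z$.* Identify complex functions on $\{0,1\}^s$ with multilinear polynomials. The norm is submultiplicative because $u_Su_T=u_{S\cup T}$. The Chebyshev recurrence therefore gives $\|T_j(h)\|\le(1+2\|h\|)^j$.

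Suppose that the units of one layer have norm at most $\nu\ge1$. A pre-activation $v$ over them has $\|v/R\|\le\nu$. If $|z|\le(3\nu)^{-D}$, then
$$\|a_z(v)\|\le\sum_j2Me^{-\kappa j}|z|^{\lfloor j/D\rfloor}(3\nu)^j\le\frac{4M}\kappa(3\nu)^D.$$
Define
$$\nu_0=2,\qquad\nu_{l+1}=\frac{4M}\kappa(3\nu_l)^D,\qquad K=\frac{4M'}\kappa(3\nu_L)^{D'}.$$
For $|z|\le1/K$, the condition on $z$ holds in every layer and at the output. Hence $\|G(z,\cdot)\|\le K$. Cauchy's integral formula on $|z|=1/K$ gives
$$\|G_j\|\le K^{j+1}.\tag{4}$$

*(4) Truncation.* Let $g=\sum_{j\le q}G_j$, where $q=\lceil\log_2(C_0/\epsilon)\rceil$. By (3), its error is at most $\epsilon$. By (4), $\|g\|\le2K^{q+1}\le C\epsilon^{-\log_2K}$.

For $L=0$ or $a=\tanh$, take $R=4W$, $\rho=1$ and $M=2$. Then $D'=O(W)$ and $D=O_L(W\log W)$. Thus $\log K=O_L(D'D^L)$, as claimed. □

## C PROOF OF THEOREM 3

**Proof:** The proof has five steps.

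*(1) Soundness.* Under any $Q$, the count of $(B,y)$ before eviction is binomial with success probability $\pi(B)Q(B,y)$. These probabilities sum to at most $1$. By Cauchy–Schwarz, the left side of (1) before eviction has expectation at most $\sqrt{2J/n}$. Eviction changes it by at most $Jk/n$. By Markov's inequality, the true distribution is plausible with probability at least $0.9$. In that event the reported bound is valid.

*(2) Certificates.* Suppose that $F\in\mathcal M$ and coefficients $c_{B,y}$ satisfy, for all $x,y$ and $B$,
$$\Big|\ell(F(x),y)-\sum_Bc_{B,y}\mathbf 1_B(x)\Big|\le\zeta,\qquad|c_{B,y}|\le\Lambda\pi(B).$$
By (1), any two plausible distributions give $F$ losses within $2\zeta+2\Lambda\tau$ of each other. Hence, whenever $P$ is plausible,
$$b\le\mathsf{loss}_P(F)+2\zeta+2\Lambda\tau+1/n.\tag{5}$$
Note that $\tau\le16\sqrt{J/m}$ when $J\le m$.

*(3) Few inputs.* Choose $F\in\mathcal M$ with $\mathsf{loss}_P(F)\le\mathsf{opt}(P)+\epsilon$. We apply Maurey's sampling argument [25] from the bottom layer up. Let $A$ bound the values of all units, and let $\lambda$ be a Lipschitz constant of $a$ on $[-R,R]$.

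Suppose that each unit of layer $l$ has a replacement that uses at most $N^l$ inputs and has $L_2(P)$ error at most $e_l$. Substitute these into a pre-activation, and let $W'=\sum_{i\ge1}|w_i|$. If $W'>0$, draw $N$ terms independently with probabilities $|w_i|/W'$, and give each the weight $\operatorname{sign}(w_i)W'/N$.

The sampling is unbiased, with variance at most $W^2A^2/N$. Some outcome therefore has error at most $W(e_l+A/\sqrt N)$, so $e_{l+1}\le\lambda W(e_l+A/\sqrt N)$.

The loss is $1$-Lipschitz. Taking $N=O(\epsilon^{-2})$ gives a model $F'\in\mathcal M$ with $s=O(\epsilon^{-2L-2})$ inputs and loss at most $\mathsf{opt}(P)+2\epsilon$.

*(4) Few patterns.* For each label, let $g_y=\sum_Sc_Su_S$ be the polynomial of Proposition 2 for $F'$. Put $V=C\epsilon^{-\log_2K}$. Draw
$$J'=\lceil2V^2(s+1)/\epsilon^2\rceil$$
monomials with probabilities proportional to $|c_S|$. Estimate $g_y$ by the average of $(\sum_T|c_T|)\operatorname{sign}(c_S)u_S$ over the draws.

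By Hoeffding's inequality, the probability of an error above $\epsilon$ at some $u\in\{0,1\}^s$ is at most $2^{s+1}e^{-(s+1)}<1$. Fix successful draws for both labels.

Each of the $2J'$ draws adds $1/(2J')$ to the rate of its pattern, and empty intersections are discarded. The rates sum to at most $1$, so they form a rule. Step (2) applies with $\zeta=2\epsilon$ and $\Lambda=2V$.

If $m\ge2J'(64V/\epsilon)^2$, then (5) gives $b\le\mathsf{opt}(P)+8\epsilon$. This threshold is $O(V^4s/\epsilon^4)=O(\epsilon^{-1/c})$, which proves (a).

*(5) A rule independent of $P$.* Let $j_0=\lceil\log_2(V/\epsilon)\rceil$. For any model on the given inputs, discard the monomials of degree above $j_0$ from its polynomials $g_y$. The factor $2^{|S|}$ in the norm shows that this adds error at most $V2^{-j_0}\le\epsilon$.

There are $J_0\le(s+1)^{j_0}$ monomials of degree at most $j_0$. Let each add $1/J_0$ to the rate of its pattern. Step (2) now applies to every model on these inputs, with $\zeta=2\epsilon$ and $\Lambda=VJ_0$. If $m\ge J_0(32VJ_0/\epsilon)^2$, the excess in (5) is at most $6\epsilon$. Rescaling $\epsilon$ proves (b). □

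## D PROOF OF PROPOSITION 4

**Proof:** The parts of $\mathcal D_M$ with patterns of type (i) have identical laws under $Q$ and $Q'$. Put $\theta=(3/4)^r$. The choice of $r$ gives $(em)^2\theta\le0.1$.

Under $Q$, the probability that some other class reaches size $k$ is at most
$$\binom nk\sum_{B\text{ of type (ii)}}(\pi(B)Q(B))^k\le(em)^k\theta^{k-1}\le(em)^2\theta\le0.1.$$
Here we used $\sum_B\pi(B)Q(B)\le1$, $k\ge2$ and $em\theta\le1$. The same bound holds under $Q'$, and the triangle inequality completes the proof. □

## E PROOF OF THEOREM 5

**Proof:** Let $r=\lceil7\ln m\rceil+15$, and let $\mathsf H$ be the binary entropy in nats. Call a pattern *narrow* if its width is at most $r$.

*(1) The distribution.* Draw $\omega$ uniformly from the circle, and set
$$p=\tfrac12+\tfrac14\cos\omega,\qquad\eta=\sigma(p-\tfrac12).$$
Given $\omega$, draw $d$ independent Bernoulli($p$) attributes, and independently let $y=1$ with probability $\eta$. Call this distribution $P$. The model $\bar x-1/2$ shows that
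$$\mathsf{opt}(P)\le\mathbb E\,\mathsf H(\eta)+1/(2\sqrt d).$$

*(2) An indistinguishable alternative.* Fix a disjoint rule. On each of its narrow patterns $B$, let $c(x)=c_B:=P(y=1\mid B)$. Elsewhere let $c(x)=1/2$. Let $Q$ have the same attribute distribution as $P$, with $Q(y=1\mid x)=c(x)$.

The two distributions agree on the narrow patterns of the rule. Its other patterns have probability at most $(3/4)^r$. So Proposition 4 applies.

Every predictor has loss at least $\mathbb E\,\mathsf H(c)$ under $Q$. A sound learner therefore reports $b\ge\mathbb E\,\mathsf H(c)$ with probability at least $0.9$ under $Q$, and at least $0.7$ under $P$.

By the definition of $c$, $\mathbb E\,\mathsf H(c)$ is also the cross-entropy of $c$ under $P$. Pinsker's inequality gives $\mathbb E\,\mathsf H(c)\ge\mathbb E\,\mathsf H(\eta)+2\mathbb E(\eta-c)^2$. Thus every tolerance that this rule achieves with probability $0.9$ satisfies
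$$\epsilon\ge2\mathbb E(\eta-c)^2-1/(2\sqrt d).\tag{6}$$

*(3) Residual variance.* Let $Z$ be the event that $x$ lies in a narrow pattern of the rule.

Suppose first that $\Pr[Z]\le3/4$. Since $\Pr[|\cos\omega|\le1/8]\le1/8$, with probability at least $1/8$ we have both $c=1/2$ and $|\eta-1/2|\ge\sigma(1/32)-1/2$. Hence $\mathbb E(\eta-c)^2=\Omega(1)$.

Otherwise we use an argument of van Trees type [26]. Integrals below use the uniform probability measure on the circle, and derivatives are in $\omega$. For a narrow pattern $B$, write
$$q(\omega)=\Pr[x\in B\mid\omega]=p^i(1-p)^j,\qquad i+j\le r.$$
Since $p,1-p\ge1/4$ and $|p'|,|p''|\le1/4$, we have $|(\ln q)''|\le2r$. Therefore
$$\int q'^2/q=-\int q(\ln q)''\le2r\int q.$$
Also, $-\eta'\sin\omega=\frac14\sigma'(\frac14\cos\omega)\sin^2\omega\ge\frac1{20}\sin^2\omega$. Integration by parts and Cauchy–Schwarz give
$$\frac1{20}\int q\sin^2\omega\le\int(\eta-c_B)(q\sin\omega)'\le(1+\sqrt{2r})\Big(\int(\eta-c_B)^2q\Big)^{1/2}\Big(\int q\Big)^{1/2}.$$
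Sum over the disjoint narrow patterns and apply Cauchy–Schwarz again. Since $\mathbb E[\mathbf 1_Z\sin^2\omega]\ge1/4$, we obtain
$$\mathbb E(\eta-c)^2\ge\frac1{6400(1+\sqrt{2r})^2}.$$
In both cases, (6) is $\Omega(1/r)$ once $d$ is a large constant multiple of $r^2$. □

## F PROOF OF THEOREM 6

**Proof:** We use moment matching, as in [27]. Write $\eta=\sigma\circ f$ and $E=E_r\le1/2$.

*(1) Three distributions.* By the Hahn–Banach and Riesz theorems, there is a signed measure $\psi$ on $I$ such that $|\psi|$ is a probability measure and
$$\int p^j\,d\psi=0\quad(0\le j\le r),\qquad\int\eta\,d\psi=E.$$
Under $P_0$, draw $p$ from $|\psi|$ and let $y=1$ with probability $\eta(p)$. Obtain $P_\pm$ by adding $\pm\beta\psi$ to the part of this joint law with $y=-1$. These are probability laws, since $1-\eta\ge\beta$ on $I$ and $\int d\psi=0$. In all three cases, given $(p,y)$, the $d$ attributes are independent Bernoulli($p$).

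*(2) Indistinguishability.* Given $p$, a pattern of width at most $r$ has a probability that is a polynomial of degree at most $r$. So its labeled probabilities agree in all three distributions. Wider patterns have probability at most $(3/4)^r$. Proposition 4 therefore applies to any two of the distributions, under every rule.

*(3) The best intercept moves.* For $\circ\in\{0,+,-\}$, let $\lambda_\circ(t)=\mathbb E_{P_\circ}\ell(f(p)+t,y)$. Put $H=\lambda_0(0)=\int\mathsf H(\eta)\,d|\psi|$.

We have $\lambda_0'(0)=0$ and $\partial_v\ell(v,-1)=\sigma(v)$, so $\lambda_\pm'(0)=\pm\beta E$. Since $\lambda_\pm''\le1/4$,
$$\lambda_\pm(\mp4\beta E)\le\lambda_\pm(0)-2\beta^2E^2.$$
These shifts have magnitude at most $1$, so $f(\bar x)\mp4\beta E\in\mathcal M$.

Replacing $f(p)$ by $f(\bar x)$ changes each loss by at most $\mathbb E|f(\bar x)-f(p)|$. By uniform continuity, this is at most $\beta^2E^2$ for large $d$. For $1$-Lipschitz $f$ it is at most $1/(2\sqrt d)$, so the stated $d$ suffices. Since $\lambda_+(0)+\lambda_-(0)=2H$,
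$$\mathsf{opt}(P_+)+\mathsf{opt}(P_-)\le2H-2\beta^2E^2.\tag{7}$$
Under $P_0$, $y$ and $x$ are independent given $p$. Hence every predictor $h$ satisfies
$$\tfrac12\big(\mathsf{loss}_{P_+}(h)+\mathsf{loss}_{P_-}(h)\big)=\mathsf{loss}_{P_0}(h)\ge H.\tag{8}$$

*(4) Part (a).* By (7), some $P\in\{P_+,P_-\}$ has $\mathsf{opt}(P)\le H-\beta^2E^2$. Fix any rule and sound learner. By (8), $b\ge H$ with probability at least $0.9$ under $P_0$. By Step (2), this holds with probability at least $0.7$ under $P$. Thus no tolerance below $\beta^2E^2$ is achievable.

*(5) Part (b).* By (7) and (8), every predictor has excess loss at least $\beta^2E^2$ under $P_+$ or under $P_-$. By Step (2), the learner's two output laws are within distance $0.2$. Its two failure probabilities therefore sum to at least $0.8$. □
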